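# Cycles and chaos from fluctuating group size in multiplicative cooperation games

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolutionary branching in continuous cooperation games splits a population into low and high investors, a process known as the tragedy of the commune. Here we ask whether evolution comes to rest afterwards. We consider infinite populations with randomly formed groups and a constant group-size distribution of finite mean. If benefits and costs are additively separable, or if they are multiplicatively separable and group size is fixed, an explicit function increases under selection, however many strategies coexist. For multiplicative games, this principle fails for every distribution that is not concentrated on a single size. Take any such game with a convergence stable strategy on the border between evolutionary stability and branching. We prove that arbitrarily $C^2$-small changes of its benefit and cost functions make a monomorphic population branch into two strategies that oscillate forever under the canonical equation of adaptive dynamics. Other such changes reproduce any smooth flow on a closed manifold, to any accuracy and up to time scale, on a local attractor of a community with sufficiently many strategies. In particular, chaotic attractors occur in open sets of games. Thus multiplicative games can produce evolutionary cycles and chaos if and only if group size fluctuates.

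## 1. Introduction

Cooperation is often a matter of degree: an individual invests some amount in a good that its whole group enjoys. Doebeli et al. (2004) showed that gradual evolution of such investments can split a uniform population into cooperators and defectors. Brännström and Dieckmann (2005) found the same phenomenon in a model of social amoebas, in which benefits and costs multiply and the number of players varies between groups.

Brännström et al. (2011) placed both models in one framework and derived conditions for branching. They found that the effect of fluctuating group size depends on whether benefits and costs combine additively or multiplicatively. Peña (2012) and Peña and Nöldeke (2016) studied variable group size in games with two strategies. All these analyses concern one-dimensional dynamics, so they cannot tell whether a population that has diversified will ever settle.

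A small example shows what is at stake. Let an individual's payoff be a benefit $B$, evaluated at its group's mean investment, times a factor $C$, evaluated at its own investment. Let $B$ take the values $1,2,3,10,20,100$ at $0,\frac13,\frac12,\frac23,\frac56,1$, and let $C$ take the values $49,7,1$ at $0,\frac23,1$. If an individual is equally likely to be alone or in a pair, twice the invasion fitness is as follows.

| | resident $0$ | resident $2/3$ | resident $1$ |
|---|---|---|---|
| mutant $0$ | $0$ | $7$ | $-4$ |
| mutant $2/3$ | $-14$ | $0$ | $10$ |
| mutant $1$ | $5$ | $-20$ | $0$ |

Moderate investors replace full cooperators, defectors replace moderate investors, and full cooperators replace defectors. We will see that no choice of $B$ and $C$ can produce such a cycle when group size is fixed.

Evolutionary cycles are known to arise from voluntary participation (Hauert et al. 2002), predator–prey coevolution (Dieckmann et al. 1995), and repeated branching and extinction (Kisdi et al. 2001). Chaotic trait evolution has been found numerically in food chains (Dercole and Rinaldi 2010) and for high-dimensional phenotypes (Doebeli and Ispolatov 2014). Competition equations and matrix games can imitate arbitrary dynamics when their interactions are chosen freely (Smale 1976; Andrade et al. 2021). Our setting is much more constrained. There is one species, one scalar trait, two monotone functions, and a group-size distribution that does not respond to the population.

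In this paper we determine exactly which group-size distributions permit recurrent gradual evolution in this setting. We first derive a balance law that excludes recurrence for additive games and for fixed group size. We then show that, in the remaining case, arbitrarily weak fluctuations suffice for cycles and for dynamics of any complexity. The longer proofs are in the appendices.

## 2. Cooperation games in polymorphic populations

In this section we recall the model of Brännström et al. (2011) and describe its dynamics for any number of resident strategies.

### 2.1 Groups and payoffs

A fraction $q_k$ of all groups has $k\ge1$ members, and $\kappa=\langle k\rangle=\sum_k kq_k$ is finite. Group size is *fixed* if some $q_k$ equals 1, and it *fluctuates* otherwise. By Jensen's inequality,
$$\gamma=\langle k\rangle\langle k^{-1}\rangle-1$$
is positive exactly when group size fluctuates.

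Investments lie in a compact interval $I$. A player who invests $m$ in a group with mean investment $r_{\rm s}$ receives $P(m,r_{\rm s})$. In an *additive game*, $P=B(r_{\rm s})-C(m)$. In a *multiplicative game*, $P=B(r_{\rm s})C(m)$, with $B,C>0$, $B'>0$ and $C'<0$. All functions are smooth. Distances between games refer to the pair $(B,C)$ and, unless stated otherwise, to the norm of $C^2(I)$.

Let strategies $r_1,\dots,r_n$ have frequencies $x_1,\dots,x_n$, and let $\Sigma_j$ be the total investment of $j$ independently drawn players. Define
$$\psi(m)=\sum_k kq_k\,\mathbb E B\Big(\frac{m+\Sigma_{k-1}}k\Big),\qquad 
\Psi=\sum_k q_k\,\mathbb E B\Big(\frac{\Sigma_k}k\Big),\qquad 
H=\sum_k kq_k\,\mathbb E B\Big(\frac{\Sigma_k}k\Big).\tag{1}$$
Then $H=\sum_i x_i\psi(r_i)$. The quantity $\Psi$ is the mean benefit per group, and $Z=H-\kappa\Psi$ is the covariance between a group's size and its benefit. When necessary we write $\psi[B](m;x,r)$, $Z[B]$, and so on. A prime denotes a derivative with respect to the focal strategy only.

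A derivative in $x$ along the simplex replaces an expectation in (1) by at most $k$ differences with step $O(1/k)$. A derivative in $r$ gives at most $k$ terms, each with a factor $1/k$. Hence the functions in (1) are smooth, and their derivatives of order $j$ are bounded by constant multiples of $\|B\|_{C^j}$. A derivative in $m$ gains a factor $1/k$, so $\partial_x\partial_m\psi$ is even bounded in terms of $\|B\|_{C^1}$.

### 2.2 Demographic dynamics

An individual belongs to a group of size $k$ with probability $kq_k/\kappa$. Its expected payoff is therefore $R(m)=\psi(m)/\kappa-C(m)$ in an additive game and $R(m)=C(m)\psi(m)/\kappa$ in a multiplicative game. Frequencies follow the replicator equation
$$\dot x_i=x_if(r_i),\qquad f(m)=R(m)-\sum_jx_jR(r_j).\tag{2}$$
A *community* consists of distinct strategies $r_i$ together with a linearly stable equilibrium of (2) in which all $x_i>0$. Locally this equilibrium is a smooth function $x(r)$. In a community, $f(m)$ is the invasion fitness of a mutant $m$.

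### 2.3 Evolutionary dynamics

We describe evolution by rare and small mutations through the canonical equation of adaptive dynamics (Dieckmann and Law 1996),
$$\dot r_i=x_i(r)f'(r_i).\tag{3}$$
Mutation rates and variances are taken to be independent of the trait. We have omitted a positive factor common to all residents, which affects only the speed along orbits.

A rest point of (3) is a *singular community*. For $n=1$, a singular strategy is a *branching point* if it attracts under (3) and $f''>0$ there (Geritz et al. 1998).

## 3. Long-term consequences of fluctuating group size

We first identify the games in which evolution has a direction. We then turn to multiplicative games with fluctuating group size.

### 3.1 Additive payoffs or fixed group size

For a multiplicative game, put
$$w=1/C,\qquad W=\sum_ix_iw(r_i),\qquad \lambda=H/W,\qquad \phi=\psi-\lambda w .$$

**Theorem 1.** *For an additive game with any group-size distribution, let $\Phi=\Psi-\kappa\sum_ix_iC(r_i)$. For a multiplicative game with fixed group size $k$, let $\Phi=\log(\Psi/W^k)$.*

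*Then $\Phi$ increases strictly along every nonconstant solution of (2) or (3). It also increases when any mutant with positive invasion fitness enters a community at sufficiently low frequency. In particular, every $\omega$-limit point of (2), and every $\omega$-limit point of (3) within its domain, is a rest point.*

*Proof.* Differentiating (1) gives
$$d\Psi=\sum_i\psi(r_i)\,dx_i+\sum_ix_i\psi'(r_i)\,dr_i .$$
In an additive game it follows that $d\Phi=\kappa\sum_i f(r_i)\,dx_i+\kappa\sum_i x_if'(r_i)\,dr_i$. This proves the claims, with a mutant treated as an extra strategy of frequency zero.

In a multiplicative game with any distribution $q$,
$$d\Psi-\lambda\,dW=\sum_i\phi(r_i)\,dx_i+\sum_ix_i\phi'(r_i)\,dr_i.\tag{4}$$
We have $\sum_ix_i\phi(r_i)=0$ and $\kappa R=C\phi+\lambda$. Along (2), the right-hand side of (4) therefore equals
$$D=\kappa^{-1}\sum_ix_iC(r_i)\phi(r_i)^2,$$
which vanishes only at equilibria. In a community, $\phi=\kappa wf$. Hence along (3) the right-hand side equals $D=\kappa\sum_iw(r_i)\dot r_i^2$, and in the direction of a mutant $m$ it equals $\kappa w(m)f(m)$.

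If group size is fixed, then $H=k\Psi$, and the left-hand side of (4) is $\Psi\,d\Phi$. The last assertion follows from LaSalle's principle. ∎

The additive case is an instance of the familiar theory of potential games (Monderer and Shapley 1996; Sandholm 2001). The multiplicative case does not follow from it by taking logarithms, because payoffs in a polymorphic population are averages over group compositions. It is related instead to the projective rescaling of replicator equations (Hofbauer and Sigmund 1998).

For an arbitrary distribution, the proof gives the balance law
$$\Psi\,\frac{d}{dt}\log\frac{\Psi}{W^\kappa}=D+Z\,\frac{\dot W}{W},\qquad D\ge0.\tag{5}$$
Any sustained motion must thus be driven by the covariance $Z$ between group size and benefit.

### 3.2 Consequences for the tragedy of the commune

We call an interior strategy $r^*$ of a multiplicative game a *threshold point* if
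$$\kappa P_1^*+P_2^*=0,\qquad \kappa P_{11}^*+(1+\kappa)P_{12}^*+P_{22}^*<0,\qquad \kappa P_{11}^*+2P_{12}^*+\langle k^{-1}\rangle P_{22}^*=0.\tag{6}$$
Here subscripts denote partial derivatives and asterisks denote evaluation at $(r^*,r^*)$. By conditions (4)–(6) of Brännström et al. (2011), this says that $r^*$ is singular and convergence stable, with $f''(r^*)=0$. A threshold point is crossed whenever a continuous change of $\langle k^{-1}\rangle$ at fixed mean induces or prevents branching.

Given the two equalities in (6), the inequality is equivalent to
$$\frac{(\kappa-1)B'(r^*)^2}{\kappa B(r^*)}-(1-\langle k^{-1}\rangle)B''(r^*)>0.\tag{7}$$

Let $(B_0,C_0)$ have a threshold point $r^*$, and let $f_0$ be the invasion fitness against $r^*$ in this game. We call a set of communities of a nearby game *saturated* if there are disjoint open intervals $I_1,\dots,I_n$ such that, for every community in the set,

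- $r_i\in I_i$ and $f''<0$ on $I_i$, for every $i$;
- $f(m)<0$ for every $m\notin\bigcup_i I_i$ with $f_0(m)\le0$.

Selection on every resident is then stabilizing, so no further branching occurs. If $r^*$ was uninvadable, no mutant outside these intervals can invade either.

**Theorem 2.** *Let group size fluctuate, and let the multiplicative game $(B_0,C_0)$ have a threshold point $r^*$. For every $\varepsilon>0$ there is a multiplicative game within distance $\varepsilon$ of it with the following properties.*

1. *All monomorphic populations in a neighborhood of $r^*$, independent of $\varepsilon$, converge to a branching point $\tilde r$.*
2. *Dimorphic communities exist arbitrarily close to $(\tilde r,\tilde r)$. From each one that is sufficiently close, the solution of (3) exists for all positive times and approaches a nonconstant periodic orbit.*
3. *These periodic orbits are saturated.*

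The tragedy of the commune can therefore lead from a single ancestor to high and low investors who never stop changing their investments. The proof is in Appendices A and B.

### 3.3 Consequences for larger communities

Let $V$ be a smooth vector field on a closed manifold $M$. We say that a vector field $X$ *realizes $V$ within $\varepsilon$* if the following hold.

- $X$ has a compact invariant $C^1$ manifold that is normally hyperbolic and attracts a neighborhood of itself.
- A smooth map from such a neighborhood to $M$ restricts to a diffeomorphism on this manifold.
- This diffeomorphism carries $X$ to $c\tilde V$, where $c>0$ is constant and $\|\tilde V-V\|_{C^1}<\varepsilon$.

A compact normally hyperbolic invariant manifold persists under $C^1$-small changes of the vector field, and it varies continuously in the $C^1$ topology (Fenichel 1971; Hirsch et al. 1977). Realizing $V$ within $\varepsilon$ is therefore a $C^1$-open property of $X$.

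**Theorem 3.** *For every $M$, $V$ and $\varepsilon>0$ there is a number $n$ with the following property. Let group size fluctuate, and let the multiplicative game $(B_0,C_0)$ have a threshold point $r^*$. Then there is a multiplicative game within distance $\varepsilon$ of it for which equation (3), with $n$ residents, realizes $V$ within $\varepsilon$. The invariant manifold is saturated, and all residents on it lie within $\varepsilon$ of $r^*$.*

The number $n$ does not depend on the strength of the fluctuations. The proof is in Appendices A and C.

Both theorems rest on one observation. Write (3) as
$$\dot r_i=\kappa^{-1}C(r_i)F_i(r),\qquad F_i=x_i\phi'(r_i).$$
By (4), $F=\nabla\Psi-\lambda\nabla W$, where gradients in $r$ include the dependence through $x(r)$. At a singular community, $\nabla W=\nabla\Psi/\lambda$ and $\nabla\lambda=(\nabla H-\nabla\Psi)/W$. The matrix $J=(\partial F_i/\partial r_j)$ thus satisfies
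$$J-J^{\top}=\nabla\lambda\,\nabla W^{\top}-\nabla W\,\nabla\lambda^{\top}=\frac{\nabla Z\,\nabla\Psi^{\top}-\nabla\Psi\,\nabla Z^{\top}}{H}.\tag{8}$$
Fluctuating group size adds to a gradient system a rotation in at most one plane. We show that this rotation can be made nonzero, and that one rotation suffices for arbitrary dynamics.

### 3.4 General classification of group-size distributions

By a *chaotic attractor* we mean a transitive hyperbolic attractor with positive topological entropy.

**Corollary.** *For a group-size distribution with finite mean, the following are equivalent.*

1. *Group size fluctuates.*
2. *For some multiplicative game, (3) has a nonconstant periodic solution.*
3. *For every game in some nonempty open set of multiplicative games, (3) has a chaotic attractor.*

*In that case the open set can be chosen to contain games with polynomial $B$ and $C$ and strictly concave $B$. Moreover, every multiplicative game with an interior singular strategy is a $C^1$-limit of games with chaotic attractors.*

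*Proof.* For fixed group size, Theorem 1 excludes statements 2 and 3.

Suppose that group size fluctuates. Choose $B_0>0$ with $B_0'>0>B_0''$ and any interior $r^*$, and let $C_0=1/\psi[B_0]$ for the population monomorphic at $r^*$. Then $f_0\equiv0$ and (7) holds, so $r^*$ is a threshold point. Theorem 2 gives statement 2.

For statement 3, apply Theorem 3 to the suspension of a hyperbolic toral automorphism. This is a structurally stable, transitive Anosov flow of positive entropy. The field (3) depends continuously in $C^1$ on $(B,C)\in C^2$, so the attractor persists in an open set of games. Polynomials are dense in $C^2$, and $B''<0$ is an open condition.

Finally, $C^1$-small changes can give $B''(r^*)$ and $C''(r^*)$ any values while preserving values and slopes at $r^*$. Such changes can turn any interior singular strategy into a threshold point. ∎

## 4. Conclusions

Our results are summarized in the following table.

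| | Fixed group size | Fluctuating group size |
|---|---|---|
| Additive games | $\Phi$ increases | $\Phi$ increases |
| Multiplicative games | $\Phi$ increases | cycles and chaos are possible |

In a multiplicative game, replacing a group-size distribution by a single size can therefore do more than displace a branching point. It imposes a Lyapunov function that the original system need not have.

Theorems 2 and 3 are existence results for the deterministic canonical equation. The oscillations we construct have small amplitude, and the perturbations are small in $C^2$ but may have large higher derivatives. They therefore do not conflict with the generic smooth unfolding of the onset of branching (Della Rossa et al. 2015).

Theorem 2 follows a population all the way from a single ancestor. Theorem 3 provides an open basin of attraction, but does not assert that successive branchings lead into it. Whether they can, and how often large oscillations occur for empirically motivated payoffs, are questions we leave open.

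## Appendix A: Games near a threshold point

Throughout the appendices, group size fluctuates, and we fix $k_0\ge2$ with $q_{k_0}>0$. We prescribe a fitness landscape and solve for the cost function, in the spirit of critical function analysis (de Mazancourt and Dieckmann 2004; Kisdi 2015).

### A.1 A family of games

Let $\lambda_0=\kappa B_0(r^*)C_0(r^*)$, and let $\ell_0=\kappa f_0/C_0$ be the function $\phi$ of the original population at $r^*$. By (6), $\ell_0$ and its first two derivatives vanish at $r^*$. Multiplying $\ell_0$ by a cutoff with values in $[0,1]$ gives a function $\ell_1$ that vanishes near $r^*$ and is arbitrarily $C^2$-close to $\ell_0$.

Similarly, choose $B_1$ arbitrarily $C^2$-close to $B_0$ and equal near $r^*$ to
$$b_0+b_1(m-r^*)+\tfrac12b_2(m-r^*)^2,$$
where $b_0=B_0(r^*)$, $b_1=B_0'(r^*)$ and $b_2\ne0$. By (7) we may assume that
$$\alpha=\frac{(\kappa-1)b_1^2}{\kappa b_0}-(1-\langle k^{-1}\rangle)b_2>0 .$$

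For $n\ge2$, fix $\hat\xi_1,\dots,\hat\xi_n\in[-1,1]$ with sum zero, such that the differences $\hat\xi_i-\hat\xi_1$, $i\geq 2$, are linearly independent over $\mathbb Q$. Put $\hat x_i=1/n$. Fix a smooth function $g\le0$ that is constant outside a compact set, vanishes exactly at the $\hat\xi_i$, and has $g''(\hat\xi_i)<0$.

For small $s>0$, write $m=r^*+su$, $r_i=r^*+s\xi_i$ and $\hat r_i=r^*+s\hat\xi_i$. Given $\delta>0$ and $\beta\in C_c^\infty(\mathbb R)$, define a game by
$$B(m)=B_1(m)+s^2\beta(u),\qquad \ell(m)=\ell_1(m)+\delta s^2g(u),\qquad \lambda_0w(m)=\psi[B](m;\hat x,\hat r)-\ell(m).\tag{9}$$
This game is arbitrarily close to $(B_0,C_0)$ if the two preliminary changes, $\|\beta\|_{C^2}$, $\delta$ and $s$ are small. In particular, it retains positivity and monotonicity. At $(\hat x,\hat r)$ we have $\lambda=\lambda_0$ and $\phi=\ell$. This state is therefore an equilibrium of (2) at which all selection gradients vanish.

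Let $a$ and $v$ be the mean and variance of the $\xi_i$ under $x$. Put $\tilde\beta=\frac12b_2u^2+\beta$ and
$$\Delta[\beta](u)=\psi[\beta](u;x,\xi)-\psi[\beta](u;\hat x,\hat\xi).$$
For $|u|,|\xi_i|\le2$ and small $s$, (9) gives
$$\frac{\kappa R}{\lambda_0}=1+\frac{s(\kappa-1)b_1a+s^2\big(\Delta[\tilde\beta](u)+\delta g(u)\big)}{\kappa b_0+sb_1u+s^2\big(\psi[\tilde\beta](u;\hat x,\hat\xi)-\delta g(u)\big)} .$$
Up to a term independent of $u$, we have $\Delta[u^2/2]=(1-\langle k^{-1}\rangle)au$. Hence, again up to a term independent of $u$,
$$R=\frac{s^2C_0(r^*)}{\kappa}\,\varrho(u),\qquad \varrho(u)=-\alpha au+\delta g(u)+\Delta[\beta](u)+O(s).\tag{10}$$
The function $\varrho$ is smooth in all variables, including at $s=0$.

### A.2 A community with nonzero rotation

Fix $\beta_{\rm e}\in C_c^\infty(\mathbb R)$ equal to $-\sum_{l=1}^ne^{lu}$ on $[-2,2]$.

**Lemma 1.** *Let $\beta=\theta\beta_{\rm e}$, with $\theta>0$ sufficiently small. For all sufficiently small $s$, the state $(\hat x,\hat r)$ is a singular community. As $s\to0$, its matrix $J=J_s$ satisfies*
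$$J_s\to\delta\operatorname{diag}\big(\hat x_ig''(\hat\xi_i)\big)+O(\theta),\qquad \frac{J_s-J_s^\top}{2s}\to\Omega,$$
*where $\Omega$ has rank two and the $O(\theta)$ bound is independent of $\delta$.*

*Proof.* We repeatedly use the fact that a nontrivial combination of $j$ distinct real exponentials has at most $j-1$ real zeros, counted with multiplicity.

*Stability.* Put $L(t)=\sum_ix_ie^{t\xi_i}$, and let $\hat L$ be its value at $(\hat x,\hat\xi)$. Then $\psi[e^{lu}]=\sum_kkq_ke^{lu/k}L(l/k)^{k-1}$. At $s=0$, the form $\sum_i\varrho(\xi_i)\,dx_i+\sum_ix_i\varrho'(\xi_i)\,d\xi_i$ is thus the differential of
$$G=-\frac\alpha2a^2+\delta\sum_ix_ig(\xi_i)-\theta\sum_{k,l}q_k\Big[L(l/k)^k-k\hat L(l/k)^{k-1}L(l/k)\Big].$$
Its Hessian at $(\hat x,\hat\xi)$ is
$$-\alpha\,(da)^2-\theta Q+\delta\sum_i\hat x_ig''(\hat\xi_i)\,(d\xi_i)^2,\qquad Q=\sum_{k,l}c_{kl}\,\big(dL(l/k)\big)^2,\tag{11}$$
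where $c_{kl}=k(k-1)q_k\hat L(l/k)^{k-2}$. This series and those below converge because $L(t)=1+O(t)$, $dL(t)=O(t)$ and $\kappa<\infty$.

Let $y\ne0$ satisfy $\sum_iy_i=0$. The function $L_y(t)=\sum_iy_ie^{t\hat\xi_i}$ vanishes at $0$, so it has at most $n-2$ positive zeros. Hence $L_y(l/k_0)\ne0$ for some $l\le n$, and (11) is negative definite in the $x$-directions.

The linearization of (2), divided by $s^2$, therefore tends to the product of a positive definite and a negative definite matrix. So $\hat x$ is linearly stable for small $s$, and $x(\xi)$ depends smoothly on $s$ up to $s=0$.

*The limit of $J_s$.* By (10), $F_i=sC_0(r^*)w(r_i)x_i\varrho'(\xi_i)$. Thus $J_s$ tends to the Hessian of $G(x(\xi),\xi)$, which is the maximum of (11) over $dx$. For given $d\xi$, we can choose $dx=O(|d\xi|)$ with $da=0$. The maximum therefore differs from the last term of (11) by $O(\theta|d\xi|^2)$.

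*An independence property.* We claim that if $\sum_iy_i=0$ and
$$c_1\,da+c_2\,dv+Q((y,0),\cdot)=0\tag{12}$$
as a covector at $(\hat x,\hat\xi)$, then $y=0$ and $c_1=c_2=0$.

Since $a=0$ at this point, the left-hand side of (12) is the differential of $\sum_ix_ip(\xi_i)$, where
$$p(u)=c_1u+c_2u^2+\sum_{k,l}c_{kl}L_y(l/k)e^{lu/k}.$$
So all values $p(\hat\xi_i)$ are equal, and all $p'(\hat\xi_i)$ vanish. By Rolle's theorem, $p'$ has at least $2n-1$ distinct zeros, and $p'''$ has at least $2n-3\ge n-1$.

Suppose that $y\neq0$, and let $L_y$ change sign at exactly $j\le n-2$ positive points. Take distinct zeros $z_0,\dots,z_j$ of $p'''$, and a nontrivial sum $A(t)=\sum_iA_ie^{z_it}$ that vanishes at those $j$ points. These zeros of $A$ are simple, and $A$ has no others. Thus $AL_y$ does not change sign on $(0,\infty)$, and it is nonzero at some $l/k_0$. This contradicts
$$0=\sum_iA_ip'''(z_i)=\sum_{k,l}c_{kl}(l/k)^3L_y(l/k)A(l/k).$$
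Hence $y=0$. Then $p'$ is affine and has at least three zeros, so $c_1=c_2=0$.

*The rotation.* The functional $Z$ annihilates affine functions, and $Z[u^2]=-\gamma v$. Hence $Z[B]=s^2Z[\tilde\beta]$ and
$$dZ[\tilde\beta]=-\tfrac12\gamma b_2\,dv+O(\theta).$$
Here $\gamma b_2\ne0$, because group size fluctuates. Injectivity of a linear map is an open condition. For small $\theta$, the claim therefore remains true with $dZ[\tilde\beta]$ in place of $dv$.

At $s=0$, the tangent space to the graph of $x(\xi)$ is the common kernel of the covectors
$$\alpha\,da(y,0)\,da+\theta Q((y,0),\cdot),\qquad \textstyle\sum_i y_i=0 .$$
A combination of $da$ and $dZ[\tilde\beta]$ that vanishes on this space equals one of these covectors. By the claim, the combination is trivial. Thus $\nabla_\xi a$ and $\nabla_\xi Z[\tilde\beta]$, taken along $x(\xi)$, are linearly independent.

Finally, $\nabla_r\Psi\to b_1\nabla_\xi a$, $\ s^{-1}\nabla_rZ\to\nabla_\xi Z[\tilde\beta]$, and $H\to\kappa b_0$. Equation (8) completes the proof. ∎

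### A.3 Adjusting the symmetric part

**Lemma 2.** *There is a linear map $S\mapsto\beta_S$ from symmetric $n\times n$ matrices to functions in $C_c^\infty(\mathbb R)$ that are polynomial on $[-2,2]$, depending only on $q$ and $\hat\xi$, with the following property. If $(\hat x,\hat r)$ is a community of (9), then replacing $\beta$ by $\beta+\beta_S$ leaves the linearization of (2) unchanged and replaces $J$ by $J+S$.*

*Proof.* In the game (9),
$$\phi(m)=\psi(m;x,r)-\psi(m;\hat x,\hat r)+\ell(m)-(\lambda-\lambda_0)w(m).$$
The equations $\phi(r_i)=0$ determine $x$ and $\lambda$ as functions of $r$. Linearizing them and $F_i$ at $(\hat r_i;\hat x,\hat r)$ gives
$$\partial_x\psi\,dx+\partial_r\psi\,dr-w\,d\lambda=0,$$
$$dF_i=\hat x_i\big(\partial_x\psi'\,dx+\partial_r\psi'\,dr+\ell''dr_i-w'd\lambda\big).$$

Call the values of $\psi$, $\psi'$, $\partial_x\psi$, $\partial_\xi\psi$ and $\partial_x\psi'$ at the points $(\hat\xi_i;\hat x,\hat\xi)$ the *first-order functionals* of a function $h(u)$. By Sect. 2.1, they are bounded by constant multiples of $\|h\|_{C^1}$.

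Suppose that they all vanish, and add $h$ to $\beta$. Then $w(\hat r_i)$, $w'(\hat r_i)$ and the linearization of (2) are unchanged. The only term above that changes is $\partial_r\psi'$, so $J_{ij}$ increases by
$$\Gamma_{ij}[h]=\hat x_i\,\partial_{\xi_j}\psi[h]'(\hat\xi_i)=\sum_k\frac{q_k}{k^2}\,\mathbb E\big[(N_iN_j-\mathbf 1_{i=j}N_i)\,h''(\bar\xi)\big].$$
Here $(N_1,\dots,N_n)$ is multinomial with parameters $k$ and $\hat x$, and $\bar\xi=\sum_iN_i\hat\xi_i/k$.

It suffices to show that $\Gamma$ maps the polynomials with vanishing first-order functionals onto the symmetric matrices. We can then take a linear right inverse and multiply it by a fixed cutoff.

If the map is not onto, there is a symmetric $Y\ne0$ such that, on polynomials, $\operatorname{tr}(Y\Gamma[h])$ is a linear combination of first-order functionals. By density, $|\operatorname{tr}(Y\Gamma[h])|\le c\|h\|_{C^1}$ for all $h\in C^2[-2,2]$.

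Apply this to $h(u)=\tau^2h_0((u-p)/\tau)$, where $h_0\in C_c^\infty$ and $h_0''(0)=1$, and let $\tau\to0$. Dominated convergence gives $\operatorname{tr}(Y\Gamma^p)=0$ for every $p\in[-1,1]$, where
$$\Gamma^p_{ij}=\sum_k\frac{q_k}{k^2}\,\mathbb E\big[(N_iN_j-\mathbf 1_{i=j}N_i)\,\mathbf 1_{\bar\xi=p}\big].$$

By rational independence, $\bar\xi$ determines all proportions $N_i/k$. For $p=\hat\xi_i$, the only nonzero entry of $\Gamma^p$ is $\Gamma^p_{ii}>0$, so $Y_{ii}=0$. For $p=((k_0-1)\hat\xi_i+\hat\xi_j)/k_0$ with $i\ne j$, the matrix $\Gamma^p$ is supported on $\{i,j\}^2$ and has $\Gamma^p_{ij}>0$, so $Y_{ij}=0$. Thus $Y=0$, a contradiction. ∎

### A.4 Adding nonlinear costs

**Lemma 3.** *Let $(\hat x,\hat r)$ be a community of (9) with matrix $J$, and let $U_1,\dots,U_n\in C_c^\infty(\mathbb R)$. Replace $w$ by*
$$w_\sigma(m)=w(m)-\sum_i\frac{\sigma^2}{\lambda_0\hat x_i}\,U_i\Big(\frac{m-\hat r_i}{\sigma}\Big).$$
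*This changes $w$ by $O(\max_i\|U_i''\|_\infty)+O(\sigma)$ in $C^2$. As $\sigma\to0$, equation (3), written in the coordinates $\zeta=(r-\hat r)/\sigma$, converges in $C^1$ on bounded sets to*
$$\dot\zeta_i=\frac{C(\hat r_i)}{\kappa}\big[(J\zeta)_i+U_i'(\zeta_i)\big].\tag{13}$$
*If $\max U_i''<-\delta\hat x_ig''(\hat\xi_i)$ for every $i$, then the communities with $\zeta$ in a given bounded set are saturated for small $\sigma$.*

*Proof.* The bound on $w_\sigma-w$ is immediate. The equilibrium values of $x$ and $\lambda$ are smooth functions of $r$ and of the increments $w_\sigma(r_i)-w(r_i)$. These increments are $O(\sigma^2)$ in $C^1$ as functions of $\zeta$. Hence, in $C^1$ on bounded sets,
$$F_i=x_i\big(\psi'(r_i)-\lambda w'(r_i)\big)+\frac{x_i\lambda}{\hat x_i\lambda_0}\,\sigma U_i'(\zeta_i)=\sigma\big[(J\zeta)_i+U_i'(\zeta_i)\big]+O(\sigma^2).$$
This proves (13).

In these communities, $\phi=\ell+\lambda_0(w-w_\sigma)+O(\sigma)$ in $C^2(I)$. Thus $\phi\to\ell$ in $C^1$, and near $\hat r_i$ we have $\phi''\le\ell''+\max U_i''/\hat x_i+O(\sigma)$. The $C^2$ norm of $C$ stays bounded, and
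$$\kappa f''=C\phi''+2C'\phi'+C''\phi .$$
At $\hat r_i$ we have $\ell=\ell'=0$ and $\ell''=\delta g''(\hat\xi_i)$. So $f''<0$ on a small interval $I_i$ around $\hat r_i$ that does not depend on $\sigma$.

On the compact set $\{f_0\le0\}\setminus\bigcup_iI_i$ we have $\ell<0$. Hence $f<0$ there for small $\sigma$. ∎

## Appendix B: Cycles after evolutionary branching

We prove Theorem 2. Take $n=2$, $\hat\xi=(-1,1)$, and $g(u)=-(u^2-1)^2$ on $[-2,2]$. Fix a small $\delta<\alpha/4$, and let $\beta=\theta\beta_{\rm e}+\beta_S$. We first show that, whenever $\theta$, $S$ and $s$ are small, evolution leads from a branching point to a sink at $\hat\xi$. We then turn this sink into a source.

*Extension across the diagonal.* We write divided differences in square brackets and use $a$ in place of $x$. For any function $h$,
$$x_1h(\xi_1)+x_2h(\xi_2)=h(\xi_1)+(a-\xi_1)\,h[\xi_1,\xi_2].$$
So all moments of the population, and $L(t)$, are entire functions of $(\xi_1,\xi_2,a)$. The powers $L(l/k)^{k-1}$ are locally bounded, uniformly in $k$. Since $\beta$ is a sum of polynomials and exponentials on $[-2,2]$, the function $\varrho$ extends smoothly to $\xi_1=\xi_2$ and to all $a$.

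The equilibrium condition is $\varrho[\xi_1,\xi_2]=0$. Put $d_1=a-\xi_1$ and $d_2=\xi_2-a$. Up to a constant factor, (3) becomes
$$\dot\xi_1=-d_2\,\varrho[\xi_1,\xi_1,\xi_2],\qquad \dot\xi_2=d_1\,\varrho[\xi_1,\xi_2,\xi_2].\tag{14}$$
By (10), the derivative of $\varrho[\xi_1,\xi_2]$ with respect to $a$ is close to $-\alpha$. Near the segment $\{(-z,z):0\le z\le1\}$, the equilibrium condition thus defines a smooth function $a(\xi)$. For $\xi_1<\xi_2$, it describes a community exactly when $d_1,d_2>0$.

*The limiting system.* For $\theta=s=0$ and $S=0$,
$$a=\frac\delta\alpha(\xi_1+\xi_2)(2-\xi_1^2-\xi_2^2).$$
The segment is invariant, with $\dot z=2\delta z(1-z^2)$. Its endpoint $\hat\xi$ is a sink with Jacobian $-4\delta\,\mathrm{Id}$. With $e=2\delta/\alpha<\frac12$, the linearization at the origin is
$$\dot d_1=2\delta\,[e\,d_1+(1-e)d_2],\qquad \dot d_2=2\delta\,[(1-e)d_1+e\,d_2].$$
This is a hyperbolic saddle whose matrix has positive entries. One branch of its unstable manifold runs through $\{d_1,d_2>0\}$ to the sink. All these properties persist for small $\theta$, $S$ and $s$.

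*The branching point.* In the limit, the rescaled monomorphic selection gradient is $-\alpha u+\delta g'(u)$. It has a simple zero at $0$, which persists as a zero $\tilde u$. Since $g''(0)>0$, selection at $\tilde r=r^*+s\tilde u$ is disruptive.

The unscaled selection gradient is $C^1$-close to that of the original game. It is therefore decreasing on a fixed neighborhood of $r^*$, and $\tilde r$ attracts this neighborhood. This gives property 1.

At $\xi=(\tilde u,\tilde u)$ we have $a=\tilde u$, so this point is the perturbed saddle. Its matrix has positive entries, so nearby solutions cannot leave the quadrant $d_1,d_2>0$, and $d_1+d_2$ grows. Solutions that start in the quadrant sufficiently close to the saddle follow its unstable manifold to the sink.

*Destabilizing the sink.* Choose $\theta>0$ and then $s$ as in Lemma 1. The antisymmetric part of $J_s$ then has an off-diagonal entry $\omega\ne0$. Choose a small $\eta\in(0,\delta)$ with $2\delta\eta<\omega^2$, and set
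$$S=(\eta-4\delta)\,\mathrm{Id}-\tfrac12(J_s+J_s^\top).$$
By Lemma 1, $S$ can be made as small as the preceding steps require.

Let $\chi$ be a fixed even cutoff that equals 1 near 0 and is nonincreasing in $|\zeta|$. Apply Lemmas 2 and 3 with $U_1=U_2=U$, where $U$ is the compactly supported function with
$$U'(\zeta)=(4\delta-\eta/2)\,\zeta\chi(\zeta).$$
Then $\|U''\|_\infty=O(\delta)$, so the game stays within $\varepsilon$ of the original and property 1 is retained. Also $U''<4\delta=-\delta\hat x_ig''(\hat\xi_i)$.

Equation (13) now reads
$$\dot\zeta_1=c_1\,[h(\zeta_1)\zeta_1+\omega\zeta_2],\qquad \dot\zeta_2=c_2\,[h(\zeta_2)\zeta_2-\omega\zeta_1],$$
with $c_i>0$, $-4\delta\le h\le\eta/2$ and $h(0)=\eta/2$. Since
$$h(\zeta_1)h(\zeta_2)+\omega^2\ge\omega^2-2\delta\eta>0,$$
the origin is the only rest point. Its Jacobian has positive trace and determinant, so it is a source.

The change from $w$ to $w_\sigma$ alters (14) by $O(\sigma)$ uniformly, and not at all near the saddle. Solutions that start near the saddle therefore still enter a fixed small neighborhood of $\hat r$. A quadratic Lyapunov function of the former sink still decreases there, outside a ball of radius $O(\sigma)$. So these solutions eventually remain in a disk $|\zeta|\le c$, with $c$ independent of $\sigma$.

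By Lemma 3, for small $\sigma$ this disk is saturated and contains exactly one rest point, which is a source. A source cannot lie in the $\omega$-limit set of another orbit. The Poincaré–Bendixson theorem now gives properties 2 and 3. ∎

## Appendix C: Realization of arbitrary flows

Creating complicated dynamics through a low-rank perturbation of a gradient system is an idea of Fiedler and Poláčik (1990). Vakulenko (2000) realized vector fields on slow manifolds of networks with scalar nonlinearities. We need a version in which the antisymmetric coupling is prescribed.

**Lemma 4.** *For every $M$, $V$ and $\varepsilon>0$ there is an $n\geq 2$ with the following property. For every antisymmetric $n\times n$ matrix $\Omega$ of rank two, there are a symmetric matrix $S_0$ and functions $U_i\in C_c^\infty(\mathbb R)$ such that*
$$\dot\zeta_i=\big((S_0+\Omega)\zeta\big)_i+U_i'(\zeta_i)\tag{15}$$
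*realizes $V$ within $\varepsilon$.*

*Proof.* We may assume $\dim M\ge1$. Let $N=2\dim M+1$. Each approximation below uses the fact that realization is a $C^1$-open property.

*Step 1: a scalar equation.* By Takens (1981, Theorem 3), for a generic pair consisting of a vector field $V$ and a function $h$ on $M$, the map
$$\Theta=(h,Vh,\dots,V^{N-1}h):M\to\mathbb R^N$$
is an embedding. After an arbitrarily small change of $V$, we may assume this.

Let $\Lambda>0$ exceed the rates of contraction and expansion of the flow of $V$. Choose $c\in\mathbb R^N$ such that the companion matrix defined by
$$Az=(z_2,\dots,z_N,-c\cdot z)$$
has distinct real eigenvalues below $-\Lambda$. Take an inner product in which its eigenvectors are orthonormal. For $z$ near $\Theta(M)$, let $\Theta(\pi z)$ be the nearest point of $\Theta(M)$ in this metric.

With $b=V^Nh+c\cdot\Theta$, we have $D\Theta\,V=A\Theta+b\,e_N$. The system
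$$\dot z=Az+b(\pi z)\,e_N$$
therefore leaves $\Theta(M)$ invariant and induces $V$ on it. The vector $d=z-\Theta(\pi z)$ is orthogonal to $\Theta(M)$, so
$$\tfrac12\tfrac{d}{dt}|d|^2=\langle d,\dot z\rangle=\langle d,Ad+D\Theta\,V\rangle\le-\Lambda|d|^2 .$$
Thus $\Theta(M)$ is normally hyperbolic and attracting. Approximating the last component in $C^1$, we obtain a polynomial $Y$ such that
$$\dot z_j=z_{j+1}\quad(j<N),\qquad \dot z_N=Y(z)\tag{16}$$
realizes $V$ within $\varepsilon$.

*Step 2: a gradient plus one rotation.* From now on we use the standard inner product. Choose a polynomial $\tilde Y$ with $\partial_N\tilde Y=Y$. For $\tau>0$, put $\mu_j=\tau^{N-1-j}$ for $j<N$, put $\mu_N=\tau^{N-1}$, and let
$$E(z)=\sum_{j=1}^{N-2}\mu_jz_jz_{j+1}+\mu_N\tilde Y(z).$$
The system
$$\mu_j\dot z_j=\partial_jE+\mathbf 1_{j=N-1}\,z_N$$
differs from (16) by $O(\tau)$ in $C^1$ on bounded sets. Fix $\tau$ so small that it still realizes $V$ within $\varepsilon$.

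In the coordinates $y_j=\sqrt{\mu_j}\,z_j$, this system is $\dot y=\nabla_y E+\mu_N^{-1/2}y_Ne_{N-1}$. Define $\Omega_0y=y_Ne_{N-1}-y_{N-1}e_N$, so that $2y_Ne_{N-1}=\nabla(y_{N-1}y_N)+\Omega_0y$. After a constant rescaling of time, the system becomes
$$\dot y=\nabla p(y)+\Omega_0y\tag{17}$$
for a polynomial $p$ of some degree $d_0\geq 1$. Set $n=\binom{N+d_0}{N}$.

*Step 3: scalar nonlinearities.* Let $\Omega$ be given. Powers of linear forms span the homogeneous polynomials of each degree. A generic $n\times N$ matrix $T$, with rows $t_i$, therefore has the following three properties.

- It has rank $N$.
- For each $l\le d_0$, the functions $(t_i\cdot y)^l$ span the homogeneous polynomials of degree $l$.
- $T^\top\Omega T\ne0$.

These properties are preserved when $T$ is multiplied on the right by an invertible matrix. Since $T^\top\Omega T$ is antisymmetric of rank two, we may assume that $T^\top T=\mathrm{Id}$ and $T^\top\Omega T=\omega\Omega_0$ with $\omega>0$.

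Write $\omega p(y)=\sum_iU_i(t_i\cdot y)$ with polynomials $U_i$ of one variable. Cut the $U_i$ off outside an interval so large that this identity persists on a large ball containing the invariant manifold of (17).

Let $\Pi=\mathrm{Id}-TT^\top$ and $S_0=-K\Pi$, with $K>0$. Write $\zeta=Ty+\nu$ with $\nu=\Pi\zeta$, and put $X(\zeta)=\Omega\zeta+(U_i'(\zeta_i))_i$. Then (15) becomes
$$\dot y=T^\top X(Ty+\nu),\qquad \dot\nu=-K\nu+\Pi X(Ty+\nu).$$
At $\nu=0$, the right-hand side of the first equation is $\omega$ times that of (17).

By Fenichel (1979), for large $K$ this system has a locally invariant graph $\nu=\nu_K(y)$ over the ball. The graph attracts at a rate of order $K$, and $\nu_K\to0$ in $C^1$ as $K\to\infty$. The field on the graph thus converges in $C^1$ to $\omega$ times (17). For large $K$, (15) therefore realizes $V$ within $\varepsilon$. ∎

*Proof of Theorem 3.* Take $n$ from Lemma 4, and fix $\hat\xi$ and $g$ as in Sect. A.1. Choose $\theta=\delta$ small, and let $J_s$ and $\Omega$ be as in Lemma 1. Apply Lemma 4 to this $\Omega$. The resulting $S_0$ and $U_i$ do not depend on $s$.

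Now apply Lemma 2 with
$$S=sS_0-\tfrac12(J_s+J_s^\top).$$
The matrix of the community becomes $s(S_0+\Omega)+o(s)$. Next apply Lemma 3 with the functions $sU_i$. As $s\to0$, the field (13), divided by $sC_0(r^*)/\kappa$, converges to (15) in $C^1$ on bounded sets.

For small $s$, (13) thus realizes $V$ within $\varepsilon$, and $s\max U_i''<-\delta\hat x_ig''(\hat\xi_i)$ for every $i$. Fix such an $s$, and then take $\sigma$ small. By Lemma 3, equation (3) realizes $V$ within $\varepsilon$ on a saturated manifold. The residents on this manifold lie within $s+O(\sigma)$ of $r^*$.

It remains to bound the size of the perturbation. By Lemma 1, $\limsup_{s\to0}\|S\|=O(\delta)$. Hence $\|\theta\beta_{\rm e}+\beta_S\|_{C^2}=O(\delta)$ for small $s$, with a constant independent of $\delta$. For fixed $\delta$, the change made in Lemma 3 tends to zero as first $\sigma$ and then $s$ tend to zero. Choosing the preliminary changes, $\delta$, $s$ and $\sigma$ sufficiently small, in this order, we obtain a game within $\varepsilon$ of $(B_0,C_0)$. ∎

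## References

Andrade GP, Frongillo R, Piliouras G (2021) Learning in matrix games can be arbitrarily complex. arXiv:2103.03405

Brännström Å, Dieckmann U (2005) Evolutionary dynamics of altruism and cheating among social amoebas. Proc R Soc B 272:1609–1616

Brännström Å, Gross T, Blasius B, Dieckmann U (2011) Consequences of fluctuating group size for the evolution of cooperation. J Math Biol 63:263–281. arXiv:1010.5478

de Mazancourt C, Dieckmann U (2004) Trade-off geometries and frequency-dependent selection. Am Nat 164:765–778

Della Rossa F, Dercole F, Landi P (2015) The branching bifurcation of adaptive dynamics. Int J Bifurc Chaos 25:1540001

Dercole F, Rinaldi S (2010) Evolutionary dynamics can be chaotic: a first example. Int J Bifurc Chaos 20:3473–3485

Dieckmann U, Law R (1996) The dynamical theory of coevolution: a derivation from stochastic ecological processes. J Math Biol 34:579–612

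Dieckmann U, Marrow P, Law R (1995) Evolutionary cycling in predator–prey interactions: population dynamics and the Red Queen. J Theor Biol 176:91–102

Doebeli M, Hauert C, Killingback T (2004) The evolutionary origin of cooperators and defectors. Science 306:859–862

Doebeli M, Ispolatov I (2014) Chaos and unpredictability in evolution. Evolution 68:1365–1373

Fenichel N (1971) Persistence and smoothness of invariant manifolds for flows. Indiana Univ Math J 21:193–226

Fenichel N (1979) Geometric singular perturbation theory for ordinary differential equations. J Differ Equ 31:53–98

Fiedler B, Poláčik P (1990) Complicated dynamics of scalar reaction diffusion equations with a nonlocal term. Proc R Soc Edinb A 115:167–192

Geritz SAH, Kisdi É, Meszéna G, Metz JAJ (1998) Evolutionarily singular strategies and the adaptive growth and branching of the evolutionary tree. Evol Ecol 12:35–57

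Hauert C, De Monte S, Hofbauer J, Sigmund K (2002) Volunteering as Red Queen mechanism for cooperation in public goods games. Science 296:1129–1132

Hirsch MW, Pugh CC, Shub M (1977) Invariant manifolds. Lecture Notes in Mathematics 583. Springer

Hofbauer J, Sigmund K (1998) Evolutionary games and population dynamics. Cambridge University Press

Kisdi É (2015) Construction of multiple trade-offs to obtain arbitrary singularities of adaptive dynamics. J Math Biol 70:1093–1117

Kisdi É, Jacobs FJA, Geritz SAH (2001) Red Queen evolution by cycles of evolutionary branching and extinction. Selection 2:161–176

Monderer D, Shapley LS (1996) Potential games. Games Econ Behav 14:124–143

Peña J (2012) Group-size diversity in public goods games. Evolution 66:623–636

Peña J, Nöldeke G (2016) Variability in group size and the evolution of collective action. J Theor Biol 389:72–82

Sandholm WH (2001) Potential games with continuous player sets. J Econ Theory 97:81–108

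Smale S (1976) On the differential equations of species in competition. J Math Biol 3:5–7

Takens F (1981) Detecting strange attractors in turbulence. In: Dynamical systems and turbulence, Warwick 1980. Lecture Notes in Mathematics 898. Springer, pp 366–381

Vakulenko SA (2000) Dissipative systems generating any structurally stable chaos. Adv Differ Equ 5:1139–1178
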